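\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}
\newcommand{\W}{\mathbb W}
\newcommand{\D}{\mathcal D}
\newcommand{\one}{\mathbf 1}

\title{Two Augmented Lagrangian Steps Learn Optimally\\ at Almost Every Constraint Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for dual methods in non-convex constrained learning rely on hidden convexity, or on smoothness and second-order conditions. We show that neither is needed outside a Lebesgue-null set of constraint levels. For any Donsker class of bounded losses, at almost every level a single multiplier $\lambda^*$ governs the effect of sampling noise, even when the augmented dual has no solution. Two steps of the method of multipliers with a penalty of order $\sqrt N$ recover $\lambda^*$ and a root-$N$ accurate predictor, and no other order of penalty always does both. We then determine the best asymptotic probability of returning an \emph{exactly feasible} predictor with excess risk at most $t/\sqrt N$. It is a Gaussian probability that depends only on $\lambda^*$ and on the variances of the constraint losses at the solution. Two augmented subproblems come arbitrarily close to it. No proper learner exceeds it in the local minimax sense when the solution is essentially unique, which we prove to be the generic case.
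\end{abstract}

\section{Introduction}

Requirements such as fairness and safety turn learning into the minimization of one risk under bounds on several others. Both the objective and the feasible set must then be estimated, usually over a non-convex model. This raises two questions. How much accuracy does it cost to satisfy constraints that are only known through samples? And can that accuracy be reached by one predictor, trained through unconstrained subproblems?

The probably approximately correct constrained (PACC) framework~\cite{pacc} was built around these questions. Ordinary duality answers them up to an approximation error~\cite{nonconvex,elenter}, or with randomized predictors~\cite{cotter}. Over universal kernel spaces it gives exact learnability when a certain realization gap vanishes~\cite{rahimi}. In convex problems, exact feasibility can be obtained by tightening the constraints~\cite{rigollet}.

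Boero, Hounie and Ribeiro~\cite{alcole} proposed removing the approximation error with the augmented Lagrangian of~\cite{rock}. They bound the error in the objective by $(2+\Delta_\lambda)\zeta+\Delta_\alpha m\zeta^2$, where $\zeta$ is the uniform estimation error and $\Delta_\lambda,\Delta_\alpha$ bound the optimal multipliers and penalties. This requires $\mathcal C^2$ risks, independent constraint gradients and second-order sufficiency, which excludes rate constraints and non-isolated minimizers. Moreover, $\Delta_\lambda$ and $\Delta_\alpha$ involve the \emph{empirical} dual solution, whose growth with the sample size $N$ is not controlled. Some restriction is needed, since estimation can break down at particular constraint levels~\cite[Example~1]{nonconvex},~\cite{sun}.

In this work, we show that it is enough to exclude a null set of levels, and we answer both questions at the remaining ones. The basic tool is an envelope theorem that needs no convexity, smoothness or constraint qualification (Theorem~\ref{thm:env}). For two steps of the method of multipliers we prove a finite-sample PACC bound free of empirical dual variables (Theorem~\ref{thm:pacc}) and an exact limit law (Theorem~\ref{thm:limit}). We also identify $\sqrt N$ as the only order of penalty that always works (Theorem~\ref{thm:penalty}). Our main result (Theorem~\ref{thm:main}) gives the sharp cost of exact feasibility, with matching upper and lower bounds.

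Earlier limit laws for programs with estimated constraints assume convexity or smoothness, together with a constraint qualification~\cite{shapiro}, or treat one constraint under regularity conditions on the value function~\cite{einmahl}. The non-smooth theory of~\cite{nguyen} estimates only the objective. Envelope theorems for arbitrary choice sets use convexity once the constraints move~\cite{milgrom}, and their non-convex versions assume Lipschitz data and a qualification~\cite{morand}. The use of generic levels has precedents. Clarke~\cite{clarke} derived calmness at almost every level from monotonicity, and generic perturbations are known to regularize smooth~\cite{spingarn} and linear~\cite{cho} programs. Our step is to apply monotonicity to countably many \emph{localized} problems at once. This turns differentiability in the level into differentiability with respect to the entire risk functions.

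\section{Multipliers for non-convex constrained learning}

\subsection{Learning at a Given Level}

Let $\Theta$ be any set and let $\bar\ell_i(\theta,z)\in[0,1]$, $i=0,\dots,m$, be sample-wise losses. A loss may evaluate the predictor $f_\theta$ at several inputs, as counterfactual constraints do. Write $\ell_i(\theta)=\E_{z\sim\D_i}\bar\ell_i(\theta,z)$ and $\ell=(\ell_1,\dots,\ell_m)$. The problem at level $c\in\R^m$ is
\begin{equation}\tag{P}
p(c)=\inf\{\ell_0(\theta):\theta\in\Theta,\ \ell(\theta)\le c\}.
\end{equation}
The level is \emph{feasible} if $p(c)<\infty$. We observe $N$ samples from each $\D_i$, all independent. They define the empirical risks $\hat\ell_i$, the empirical value $\hat p(c)$, and the processes $\G_{N,i}=\sqrt N(\hat\ell_i-\ell_i)$. Stochastic convergence is understood as in~\cite{vdvw}, and the outputs of learners are assumed measurable.

\begin{assumption}[Donsker Losses]\label{ass:donsker}
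Each class $\{\bar\ell_i(\theta,\cdot):\theta\in\Theta\}$ is $\D_i$-Donsker.
\end{assumption}

This is our only standing assumption. Under the usual measurability conditions, it holds for all distributions when the losses form VC-subgraph classes or are uniformly Lipschitz on a bounded subset of a Euclidean space~\cite{vdvw}. It covers ReLU networks of any fixed architecture under $0$--$1$ losses.

Define the pseudometric
\[
\rho(\theta,\theta')^2=\sum_{i=0}^m\E_{\D_i}\big(\bar\ell_i(\theta,z)-\bar\ell_i(\theta',z)\big)^2,
\]
and let $\bar\Theta$ be the completion of $(\Theta,\rho)$. Its points are tuples of $[0,1]$-valued loss functions, so $\ell_i$ and the standard deviation $\sigma_i(\theta)$ of the $i$-th loss are continuous on it. By Assumption~\ref{ass:donsker}, $\bar\Theta$ is compact, and $\G_N\Rightarrow\G$ for a centered Gaussian process with paths in $\mathcal C=C(\bar\Theta)^{m+1}$. At a feasible level, the solution set
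\[
S=\{\theta\in\bar\Theta:\ell(\theta)\le c,\ \ell_0(\theta)\le p(c)\}
\]
is nonempty and compact.

\subsection{Regular Levels and Sensitivity}

Fix a countable base $\mathcal B$ of open subsets of $\bar\Theta$, with $\bar\Theta\in\mathcal B$. Define the localized values
\[
p_B(c)=\min\big\{2,\ \inf\{\ell_0(\theta):\theta\in\Theta\cap B,\ \ell(\theta)\le c\}\big\},
\qquad \bar p=\min\{2,p\}.
\]

\begin{definition}[Regular Level]
A feasible level $c$ is \emph{regular} if every $p_B$, $B\in\mathcal B$, is Fr\'echet differentiable at $c$. We then set $\lambda^*=-\nabla p(c)\in\R^m_+$. For $G=(G_0,\dots,G_m)$ we write $G_\star=G_0+\sum_{i=1}^m\lambda_i^*G_i$.
\end{definition}

\begin{theorem}[Generic Envelope Theorem]\label{thm:env}
Lebesgue-almost every feasible level is regular. Let $c$ be regular, let $\tau_n\to0^+$, and let $G^n:\Theta\to\R^{m+1}$ converge uniformly to $G\in\mathcal C$. Then
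\[
V_n:=\inf\{\ell_0(\theta)+\tau_nG^n_0(\theta):\ \ell_i(\theta)+\tau_nG_i^n(\theta)\le c_i,\ i=1,\dots,m\}
\]
satisfies $V_n=p(c)+\tau_n\min_SG_\star+o(\tau_n)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:env}.\end{proof}

The exceptional set is the same for all perturbations $G$, which is what allows $G$ to be sampling noise. The vector $\lambda^*$ need not solve any dual problem. In Theorem~\ref{thm:penalty}(a), even the augmented dual has no solution at almost every level.

Our lower bound uses a weak form of uniqueness. It concerns losses rather than parameters, so the symmetries of a network do not affect it.

\begin{definition}[Essential Uniqueness]
The solution at a regular level is \emph{essentially unique} if, for $i=0$ and for every $i$ with $\lambda_i^*>0$, the centered loss $\bar\ell_i(\theta,\cdot)-\ell_i(\theta)\in L^2(\D_i)$ is the same for all $\theta\in S$.
\end{definition}

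This property holds after an arbitrarily small random perturbation of the distributions.

\begin{proposition}[Generic Uniqueness]\label{prop:unique}
Let $(\theta_k)_{k\ge1}$ be dense in $\bar\Theta$, let $g_{ik}=\bar\ell_i(\theta_k,\cdot)-\ell_i(\theta_k)$, and fix $\beta\in(0,1)$. Draw $\xi_{ik}$ independently and uniformly from $(-1,1)$, and set
\[
\D_i^\xi=\Big(1+\beta\sum_k2^{-k}\xi_{ik}g_{ik}\Big)\D_i .
\]
With probability one, almost every feasible level of the perturbed problem is regular and has an essentially unique solution.
\end{proposition}
\begin{proof}See Appendix~\ref{app:unique}.\end{proof}

\section{Empirical method of multipliers}

The empirical augmented Lagrangian of~\cite{alcole,rock} can be written as
\begin{equation}\label{eq:AL}
\hat L_c(\theta,\lambda,\alpha)=\hat\ell_0(\theta)+\min_{u\ge\hat\ell(\theta)-c}\big\{\lambda^\top u+\alpha\|u\|^2\big\}.
\end{equation}
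We run the classical iteration from $\lambda^{(0)}=0$, with a fixed penalty $\alpha$ and a tolerance $\epsilon$:
\begin{equation}\label{eq:iter}
\begin{aligned}
&\theta^{(k+1)}\text{ is any $\epsilon$-minimizer of }\hat L_c(\cdot,\lambda^{(k)},\alpha),\\
&\lambda^{(k+1)}=\big[\lambda^{(k)}+2\alpha\big(\hat\ell(\theta^{(k+1)})-c\big)\big]_+ .
\end{aligned}
\end{equation}
At $\theta^{(k+1)}$, the minimum in~\eqref{eq:AL} is attained by $u=(\lambda^{(k+1)}-\lambda^{(k)})/(2\alpha)$.

We start with a finite-sample bound that uses only uniform convergence. It is stated in terms of the population quantity
\[
\Lambda(c)=\sup_{r\ne0}\,|\bar p(c+r\one)-\bar p(c)|/|r|,
\]
which is finite at regular levels.

\begin{theorem}[PACC Learning in Two Steps]\label{thm:pacc}
Let $c$ be feasible and $M=\Lambda(c)+2$. Suppose that $\sup_\theta|\hat\ell_i-\ell_i|\le\zeta\le1/M$ for all $i$. With $\alpha=1/\zeta$ and $\epsilon=\zeta$,
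\[
|\ell_0(\theta^{(2)})-p(c)|\le3M^2\zeta,\qquad \ell(\theta^{(2)})\le c+4M\zeta\one .
\]
For every $c$ and $K>0$, the set $\{r:\Lambda(c+r\one)>K\}$ has outer measure at most $4/K$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:pacc}.\end{proof}

Thus, if a feasible level is raised by a uniform $r\in[0,r_0]$, then $M\le2+4/(r_0\delta)$ with probability at least $1-\delta$. The guarantee at the raised level is therefore distribution-free. The next result replaces the bound by the exact first-order error.

\begin{theorem}[Limit Law]\label{thm:limit}
Let $c$ be regular, $\alpha_N\asymp\sqrt N$ and $\epsilon_N=o(N^{-1/2})$. For every fixed $k\ge1$, we have $\lambda^{(k)}\to\lambda^*$ and $\rho(\theta^{(k)},S)\to0$ in probability. For every fixed $k\ge2$, the iterate $\hat\theta=\theta^{(k)}$ satisfies
\begin{align*}
\sqrt N\big(\ell_0(\hat\theta)-p(c)\big)&=\textstyle\sum_{i=1}^m\lambda_i^*\G_{N,i}(\hat\theta)+o_P(1),\\
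\sqrt N\big(c_i-\ell_i(\hat\theta)\big)&\ge\G_{N,i}(\hat\theta)+o_P(1),\quad\text{with equality if }\lambda_i^*>0,\\
\sqrt N\big(\hat\ell_0(\hat\theta)-p(c)\big)&=\sqrt N\big(\hat p(c)-p(c)\big)+o_P(1)\ \Rightarrow\ \min_S\G_\star .
\end{align*}
If the solution is essentially unique, the first and third quantities have centered normal limits. Their variances are $\sum_{i\ge1}(\lambda_i^*\sigma_i)^2$ and $\sigma_0^2+\sum_{i\ge1}(\lambda_i^*\sigma_i)^2$, with $\sigma_i$ evaluated on $S$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:limit}.\end{proof}

The order of the penalty is forced. A smaller one can lose the root-$N$ rate, and a larger one can lose the multiplier.

\begin{theorem}[Necessity of the $\sqrt N$ Penalty]\label{thm:penalty}
Let $(\alpha_N)$ be a positive sequence. In each case below there is a problem with $m=1$, $\Theta=[0,1]$ and continuous Donsker losses with the following property. For almost every $c\in(0,1)$, the conclusion holds along a subsequence of $N$.
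\begin{enumerate}
\item[(a)] If $\liminf\alpha_N/\sqrt N=0$, then $\sqrt N|\ell_0(\theta)-p(c)|\to\infty$, uniformly over all $\lambda$ and all $N^{-1/2}$-minimizers $\theta$ of $\hat L_c(\cdot,\lambda,\alpha_N)$. Moreover, no finite pair $(\lambda,\alpha)$ has augmented dual value $p(c)$.
\item[(b)] If $\limsup\alpha_N/\sqrt N=\infty$, then $\lambda^*=1/3$. Yet, with probability at least $0.15$, iteration~\eqref{eq:iter} with $\epsilon=0$ never has two consecutive multipliers in $(0,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:penalty}.\end{proof}

\section{Optimal learning with exact feasibility}

By Theorem~\ref{thm:limit}, the iterates can violate an active constraint with constant probability. We now ask for more. Given $t>0$, an output $\hat\theta\in\Theta$ is a \emph{success} if
\begin{equation}\label{eq:success}
\ell(\hat\theta)\le c\qquad\text{and}\qquad\ell_0(\hat\theta)\le p(c)+t/\sqrt N .
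\end{equation}

A learner that ignores the data can succeed on one fixed problem. We therefore compare learners on local neighborhoods, as is standard~\cite{vdv}. Let $h=(h_0,\dots,h_m)$ be bounded functions with $\E_{\D_i}h_i=0$. We write $\pi_N(h)$ for the probability of success when the data, the risks and the optimal value are those of the distributions $(1+h_i/\sqrt N)\D_i$.

Let $Z$ be a standard normal vector and let $\circ$ denote the entrywise product. For $s\in\R_+^m$ with support $I$, define
\[
Q(t,s)=\sup_{y\in\R^I}\Pr\Big(y_i+s_iZ_i\ge0\ \ \forall i\in I,\quad\sum_{i\in I}(y_i+s_iZ_i)\le t\Big),
\]
with $Q=1$ if $I$ is empty. This is the largest Gaussian mass of a translate of a simplex.

Our learner has two parameters $\eta,\kappa>0$ and uses the continuous score
\[
\phi_\eta(y,\lambda)=\min\big\{1,\ [\min(y_1,\dots,y_m,\,t-\lambda^\top y)]_+/\eta\big\}.
\]
\begin{enumerate}
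\item \textbf{Pilot.} Run one step of~\eqref{eq:iter} on the first $n=\lfloor N^{1/3}\rfloor$ samples, with $\alpha=\sqrt n$ and $\epsilon=1/n$. Call the result $(\tilde\theta,\tilde\lambda)$. Let $\tilde\sigma$ be the vector of standard deviations of the constraint losses at $\tilde\theta$ on these samples.
\item \textbf{Margin.} Choose $b$ to maximize $\E_Z\,\phi_\eta(b+\tilde\sigma\circ Z,\tilde\lambda)$ over $\|b\|_\infty\le1/\eta$.
\item \textbf{Final step.} Using all samples, with $\hat\rho$ the empirical version of $\rho$, return a $1/N$-minimizer of
\[
\hat L_{c-b/\sqrt N}\big(\theta,\tilde\lambda,\sqrt N\big)+\kappa\,\hat\rho(\theta,\tilde\theta)/\sqrt N .
\]
\end{enumerate}
The last term keeps the final step from choosing among tied solutions by fitting noise.

\begin{theorem}[Sharp Cost of Exact Feasibility]\label{thm:main}
Let $c$ be regular, let $t,\gamma>0$, and set $Q^*=\inf_{\theta\in S}Q\big(t,(\lambda_i^*\sigma_i(\theta))_{i=1}^m\big)$.
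\begin{enumerate}
\item[(a)] For every small enough $\eta$, and then every large enough $\kappa$, the learner above satisfies $\liminf_N\pi_N(0)\ge Q^*-\gamma$. If the solution is essentially unique, it satisfies
\[
\inf_h\ \liminf_N\pi_N(h)\ge Q^*-\gamma .
\]
\item[(b)] If the solution is essentially unique, every learner with values in $\Theta$, possibly randomized, satisfies
\[
\inf_h\ \liminf_N\pi_N(h)\le Q^* .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Take $y_i=s_i\sqrt{2\log(2m/\delta)}$ in the definition of $Q$. Since $\sigma_i\le1/2$, a union bound shows that $Q^*\ge1-\delta$ whenever
\[
t\ge\|\lambda^*\|_1\sqrt{2\log(2m/\delta)} .
\]
This requires no uniqueness, and it involves neither the complexity of the class nor a penalty parameter.

For $m=1$ and $s>0$, we have $Q(t,s)=2\Phi(t/(2s))-1$, where $\Phi$ is the normal distribution function. Consider a single rate constraint with $\lambda^*>0$. It is active on $S$, so $\sigma_1^2=c(1-c)$ there. Under essential uniqueness, the threshold for the excess risk at confidence $1-\delta$ is then
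\[
2\,\Phi^{-1}(1-\delta/2)\,\lambda^*\sqrt{c(1-c)/N}.
\]
The model, whether linear or deep, enters only through $\lambda^*$.

\section{Conclusions}

At almost every level, a non-convex constrained learning problem responds to sampling noise as if it had a unique Lagrange multiplier. The augmented Lagrangian with penalty $\sqrt N$ finds this multiplier in one step. A second step gives an exactly feasible predictor whose probability of success is, generically, arbitrarily close to the best possible.

These results have three limits. As in~\cite{alcole}, the subproblems must be solved globally, up to a tolerance. The exceptional null set can contain levels of interest, such as those that encode equality constraints. Finally, the sharp results are asymptotic, and the sample size at which they take hold depends on the problem. Only Theorem~\ref{thm:pacc} is a finite-sample guarantee.

\appendix

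\section{Sensitivity at regular levels}

\subsection{Envelope theorem}\label{app:env}

For a regular level $c$, write $e(\theta)=\ell_0(\theta)+\lambda^{*\top}(\ell(\theta)-c)-p(c)$.

\begin{lemma}[Local Linearity]\label{lem:local}
Let $c$ be regular and $\tau_n\to0^+$.
\begin{enumerate}
\item[(a)] Suppose that $\theta_n\in\Theta$ satisfy $\ell(\theta_n)\le c+K\tau_n\one$ and $\ell_0(\theta_n)\le p(c)+K\tau_n$ for some $K>0$. Then $\rho(\theta_n,S)\to0$ and $\liminf e(\theta_n)/\tau_n\ge0$.
\item[(b)] Let $\theta^*\in S$ and $v\in\R^m$. Every neighborhood of $\theta^*$ contains, for large $n$, points $\theta_n\in\Theta$ with $\ell(\theta_n)\le c+\tau_nv$ and $\ell_0(\theta_n)\le p(c)-\tau_n\lambda^{*\top}v+o(\tau_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every limit point of $(\theta_n)$ lies in $S$, so compactness gives the first claim. Choose $R>0$ such that $\lambda_i^*R>K(1+\|\lambda^*\|_1)$ whenever $\lambda_i^*>0$, and put
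\[
w_{n,i}=\max\{(\ell_i(\theta_n)-c_i)/\tau_n,\,-R\}\in[-R,K].
\]
Since $\ell(\theta_n)\le c+\tau_nw_n$, differentiability gives
\begin{equation}\label{eq:lin}
\ell_0(\theta_n)\ge p(c+\tau_nw_n)=p(c)-\tau_n\lambda^{*\top}w_n+o(\tau_n).
\end{equation}
Hence $-\lambda_i^*w_{n,i}\le K(1+\|\lambda^*\|_1)+o(1)$ for each $i$. The truncation at $-R$ is therefore eventually inactive in every coordinate with $\lambda_i^*>0$. Then~\eqref{eq:lin} reads $e(\theta_n)\ge o(\tau_n)$.

(b) Choose $B\in\mathcal B$ that contains $\theta^*$ and lies in the neighborhood. Points of $\Theta\cap B$ approach $\theta^*$, so $p_B(c+r\one)\le p(c)$ for all $r>0$. By continuity at $c$, we get $p_B(c)\le p(c)$. Since $p_B\ge\bar p$ everywhere, the function $p_B-\bar p$ attains its minimum, zero, at $c$. It is differentiable there, so $\nabla p_B(c)=-\lambda^*$. Take $\theta_n$ to be $\tau_n^2$-optimal for $p_B(c+\tau_nv)$, which is less than $2$ for large $n$.
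\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:env}]
A real function on $\R^m$ that is non-increasing in each coordinate is Fr\'echet differentiable almost everywhere~\cite{chabrillac}. Each $p_B$ is such a function and $\mathcal B$ is countable. Thus almost every feasible level is regular.

\textbf{Upper bound.} Let $\theta^*$ minimize $G_\star$ on $S$ and let $\varepsilon>0$. Apply Lemma~\ref{lem:local}(b) with $v_i=-G_i(\theta^*)-\varepsilon$, in a neighborhood where every $|G_i-G_i(\theta^*)|$ is below $\varepsilon/2$. For large $n$, the resulting points are feasible for $V_n$. Hence
\[
V_n\le p(c)+\tau_n\big(G_\star(\theta^*)+\varepsilon(1+\|\lambda^*\|_1)\big)+o(\tau_n).
\]

\textbf{Lower bound.} Let $\theta_n$ be feasible and $\tau_n^2$-optimal for $V_n$. By the upper bound, Lemma~\ref{lem:local}(a) applies to these points. Feasibility and $\lambda^*\ge0$ give
\[
\ell_0(\theta_n)+\tau_nG_0^n(\theta_n)\ge p(c)+e(\theta_n)+\tau_nG^n_\star(\theta_n)\ge p(c)+\tau_n\min_SG_\star+o(\tau_n).\qedhere
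\]
\end{proof}

This proof used Assumption~\ref{ass:donsker} only through the compactness of $\bar\Theta$.

\subsection{Generic uniqueness}\label{app:unique}

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
The densities lie in $[1-\beta,1+\beta]$. All the perturbed problems therefore have equivalent metrics, and they share $\bar\Theta$ and $\mathcal B$. Put $\lambda_0^*=1$ and $H_{ik}(\theta)=\beta2^{-k}\E_{\D_i}[g_{ik}\bar\ell_i(\theta,\cdot)]$. Increasing $\xi_{ik}$ by $r$ adds $rH_{ik}$ to the $i$-th risk. By Theorem~\ref{thm:env}, at a regular pair $(\xi,c)$ the value has right derivative $\min_S\lambda_i^*H_{ik}$ and left derivative $\max_S\lambda_i^*H_{ik}$ in $\xi_{ik}$.

A real function of one variable has at most countably many points at which both one-sided derivatives exist and differ. By Fubini's theorem, almost every feasible pair $(\xi,c)$ is regular and has $\lambda_i^*H_{ik}$ constant on $S$ for all $i,k$. Take such a pair, two points of $S$, and an index with $\lambda_i^*>0$. The difference of their $\D_i$-centered losses is orthogonal to every $g_{ik}$ and lies in the closed span of these functions, so it vanishes. The two losses thus differ by a constant, and they also agree after centering under $\D_i^\xi$.

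It remains to justify the use of Fubini's theorem. Let $p_B^<$ be defined as $p_B$, but with strict constraints. It is upper semicontinuous in $(\xi,c)$, and
\[
p_B(c)\le p_B^<(c)\le p_B(c-r\one)\qquad\text{for all }r>0 .
\]
Hence $p_B$ and $p_B^<$ are differentiable in $c$ at the same points, and they agree there. By monotonicity, differentiability can be tested on rational increments, so the regular pairs form a Borel set. On that set, Theorem~\ref{thm:env} and the same inequalities show that $\bar p$ and $p^<_{\bar\Theta}$ have the same one-sided derivatives in $\xi_{ik}$. These derivatives are limits of Borel functions.
\end{proof}

\section{Analysis of the method of multipliers}

\subsection{Finite-sample bound}\label{app:pacc}

\begin{proof}[Proof of Theorem~\ref{thm:pacc}]
Write $\Lambda=\Lambda(c)$. Since $\Lambda\zeta<1$, we have $\bar p(c-\zeta\one)\le p(c)+\Lambda\zeta<2$. Every point that is feasible at level $c-\zeta\one$ admits $u=0$ in~\eqref{eq:AL}. Hence $\inf_\theta\hat L_c\le p(c)+(\Lambda+1)\zeta$.

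Consider one step from $\lambda$, with output $(\theta,\lambda^+)$, and put $v=(\lambda^+-\lambda)/2$. The optimal $u$ is $\zeta v$, so
\begin{equation}\label{eq:fs}
\hat\ell_0(\theta)+\zeta(\lambda^\top v+\|v\|^2)\le p(c)+M\zeta,\qquad \ell(\theta)\le c+\zeta(\|v\|+1)\one .
\end{equation}
The second inequality gives $\ell_0(\theta)\ge p(c)-\Lambda\zeta(\|v\|+1)$. Substituting into the first yields
\[
\|v\|^2\le(\Lambda+\|\lambda\|)\|v\|+2\Lambda+3,
\]
and therefore $\|v\|\le M+\|\lambda\|$. Thus $\|\lambda^{(1)}\|\le2M$, and $\|v\|\le3M$ in the second step. This proves the constraint bound and $\ell_0(\theta^{(2)})\ge p(c)-3M^2\zeta$. In that step we also have $\lambda^\top v+\|v\|^2\ge-\|\lambda\|^2/4\ge-M^2$. So~\eqref{eq:fs} gives $\ell_0(\theta^{(2)})\le p(c)+(M^2+M+1)\zeta\le p(c)+3M^2\zeta$.

The last claim is the classical maximal inequality. The function $r\mapsto\bar p(c+r\one)$ is monotone, with total drop at most $2$. Each $r$ with $\Lambda(c+r\one)>K$ lies in an open interval $J$ across which the drop exceeds $K|J|$. Any compact subset of the union of these intervals is covered by two finite families of disjoint such intervals. Each family has total length at most $2/K$.
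\end{proof}

\subsection{Limit law}\label{app:limit}

\begin{lemma}[One Step]\label{lem:step}
In the setting of Theorem~\ref{thm:env}, let $a_n=\alpha_n\tau_n\to a\in(0,\infty)$ and $\mu_n\to\mu$ in $\R_+^m$. Perform one step of~\eqref{eq:iter} from $\mu_n$, with tolerance $o(\tau_n)$ and with $F_i^n=\ell_i+\tau_nG_i^n$ in place of $\hat\ell_i$. The output $(\theta_n,\mu_n^+)$ has the following properties.
\begin{enumerate}
\item[(i)] $\rho(\theta_n,S)\to0$ and $\mu_n^+\to\lambda^*$.
\item[(ii)] $G_\star^n(\theta_n)\le G_\star^n(\theta_n')+o(1)$ for any $\theta_n'\in\Theta$ with $\rho(\theta_n',S)\to0$.
\item[(iii)] If $\mu=\lambda^*$, then $F_0^n(\theta_n)=V_n+o(\tau_n)$ and
\[
\frac{\ell_0(\theta_n)-p(c)}{\tau_n}=\sum_{i\ge1}\lambda_i^*G_i^n(\theta_n)+o(1),\qquad
\frac{c_i-\ell_i(\theta_n)}{\tau_n}\ge G_i^n(\theta_n)+o(1),
\]
with equality when $\lambda_i^*>0$.
\end{enumerate}
\end{lemma}

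\begin{proof}
Put $x_{n,i}=(F_i^n(\theta_n)-c_i)/\tau_n$ and $v_n=(\mu_n^+-\mu_n)/(2a_n)\ge x_n$. The augmented Lagrangian at $\theta_n$ equals $p(c)+\tau_nA_n$, where
\[
A_n=\big(F_0^n(\theta_n)-p(c)\big)/\tau_n+\mu_n^\top v_n+a_n\|v_n\|^2 .
\]
Let $W=\min_SG_\star$ and $v=(\lambda^*-\mu)/(2a)$. Take $u=\tau_nv$ in~\eqref{eq:AL}, and apply Theorem~\ref{thm:env} with $G_i^n-v_i$ in place of $G_i^n$ for $i\ge1$. This gives
\begin{equation}\label{eq:upper}
\limsup A_n\le W+(\mu-\lambda^*)^\top v+a\|v\|^2=W-a\|v\|^2 .
\end{equation}

We have $\ell(\theta_n)\le c+\tau_n(\|v_n\|+O(1))\one$. The definition of $\Lambda(c)$ then yields $A_n\ge a_n\|v_n\|^2-O(1+\|v_n\|)$, so $v_n$ is bounded. It follows from~\eqref{eq:upper} that $\ell_0(\theta_n)\le p(c)+O(\tau_n)$, and Lemma~\ref{lem:local}(a) applies. Completing the square,
\[
A_n+a\|v\|^2=\frac{e(\theta_n)}{\tau_n}+G_\star^n(\theta_n)+\lambda^{*\top}(v_n-x_n)+a\|v_n-v\|^2+o(1).
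\]
The four terms on the right have lower limits at least $0$, $W$, $0$ and $0$. By~\eqref{eq:upper}, each of them converges to its bound.

The limit $v_n\to v$ gives $\mu_n^+\to\lambda^*$, which completes (i). The limit $G^n_\star(\theta_n)\to W$ gives (ii). If $\mu=\lambda^*$, then $v=0$. Hence $\limsup x_{n,i}\le0$ for all $i$, and $x_{n,i}\to0$ when $\lambda_i^*>0$. Together with $e(\theta_n)=o(\tau_n)$ and $A_n\to W$, this is (iii).
\end{proof}

\textbf{Random perturbations.} Let $\tau_N=N^{-1/2}$ and $\alpha_N\asymp\sqrt N$. Suppose that $\mu_N\to\mu$ and $\rho(\theta'_N,S)\to0$ in probability. Suppose also that $G^N$ is random and \emph{asymptotically tight in $\mathcal C$}. This means that, for each $\varepsilon>0$, there is a compact $\mathcal K\subset\mathcal C$ such that each uniform neighborhood of $\mathcal K$ eventually contains $G^N$ with probability at least $1-\varepsilon$.

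Then Lemma~\ref{lem:step} holds with $o_P$ in place of $o$. Otherwise, one of its conclusions would fail by a fixed margin, with probability bounded away from zero along a subsequence. We could then select outcomes, along a further subsequence, at which it fails while $G^N$ converges to a point of $\mathcal K$, $a_N$ converges, $\mu_N\to\mu$ and $\rho(\theta_N',S)\to0$. This contradicts the lemma.

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Take $G^N=\G_N$. Part (i) of the lemma applies with $\mu=0$ at the first step, and inductively with $\mu=\lambda^*$ afterwards. Part (iii) gives the expansions. Theorem~\ref{thm:env} and the extended continuous mapping theorem~\cite[Theorem~1.11.1]{vdvw} give the limit of $\sqrt N(\hat p(c)-p(c))$.

Under essential uniqueness, $\G_i$ is almost surely constant on $S$ for $i=0$ and whenever $\lambda_i^*>0$. These constants are independent $\mathcal N(0,\sigma_i^2)$ variables. Since $\rho(\hat\theta,S)\to0$ in probability, the corresponding variables $\G_{N,i}(\hat\theta)$ converge to them jointly in law.
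\end{proof}

\subsection{Necessity of the penalty}\label{app:penalty}

\begin{proof}[Proof of Theorem~\ref{thm:penalty}]
Both examples have $\bar\ell_1(\theta,z)=\theta$ and an objective of Takagi type. Their sample spaces are finite, so they are Donsker. Let $\omega_k=2^{-n_k}$, with positive integers $n_{k+1}\ge n_k+2$, and put $d_k(\theta)=\operatorname{dist}(\theta,\omega_k\mathbb Z)$.

Call $k$ \emph{good} for $c$ if $d_k(c)\ge\omega_k/4$. This holds when the binary digits of $c$ in positions $n_k+1$ and $n_k+2$ differ. By the Borel--Cantelli lemma, almost every $c$ has infinitely many good indices.

Suppose that $\hat\ell_0$ is an affine function plus $\sum_jw_jd_j$, with all $w_j\ge0$, and let $L=\hat L_c(\cdot,\lambda,\alpha)$. On a cell of the grid $\omega_k\mathbb Z$, the terms with $j<k$ are affine. The terms with $j\ge k$ are nonnegative and vanish at the endpoints. The penalty term has a $2\alpha$-Lipschitz derivative, so it lies at most $\alpha\omega_kd_k$ below its chord. Comparing $L$ with its own chord gives
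\begin{equation}\label{eq:grid}
L(\theta)\ge\min L+(w_k-\alpha\omega_k)\,d_k(\theta).
\end{equation}

(a) Choose $N_k$ increasing rapidly, and then $\omega_k$, so that
\[
\alpha_{N_k}\le16^{-k}\sqrt{N_k}/64,\qquad 16\cdot4^k\le\omega_k\sqrt{N_k}<32\cdot4^k,\qquad\omega_k\le8^{-k}.
\]
Take the deterministic loss $\bar\ell_0=1-\theta+\sum_{j\ge1}4^{-j}d_j(\theta)$. It decreases from $1$ to $0$ with slopes in $[-4/3,-2/3]$, so $p(c)=\ell_0(c)$.

Here $\alpha_{N_k}\omega_k\le4^{-k}/2$. By~\eqref{eq:grid}, every $N_k^{-1/2}$-minimizer has $d_k(\theta)\le2\cdot4^k/\sqrt{N_k}\le\omega_k/8$. For good $k$ this implies $|\theta-c|\ge\omega_k/8$, and so $\sqrt{N_k}\,|\ell_0(\theta)-p(c)|\ge4^k$.

Now fix any finite pair $(\lambda,\alpha)$ and take a good $k$ with $4^{-k}>\alpha\omega_k$. Then~\eqref{eq:grid} gives $\min L<L(c)\le p(c)$.

(b) Choose $N_k$ increasing rapidly with $\alpha_{N_k}>48\cdot2^k\sqrt{N_k}$, and $\omega_k$ with $2\le\alpha_{N_k}\omega_k<4$. For a uniform sign $z$, take
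\[
\bar\ell_0(\theta,z)=\tfrac13\Big(2-\theta+z\sum_{j\ge1}2^{-j}d_j(\theta)/\omega_j\Big).
\]
Then $p(c)=(2-c)/3$. For large $k$, the sample mean of $z$ is at least $N_k^{-1/2}$ with probability at least $0.15$. On this event,
\[
w_k\ge\frac{2^{-k}}{3\omega_k\sqrt{N_k}}>\alpha_{N_k}\omega_k .
\]
By~\eqref{eq:grid}, all exact minimizers lie on $\omega_k\mathbb Z$. For good $k$ they satisfy $2\alpha_{N_k}|\theta-c|\ge1$. The update therefore sends any multiplier in $(0,1)$ either to $0$ or above $1$.
\end{proof}

\section{Sharp cost of exact feasibility}\label{app:main}

Under the alternative $h$, the risks are $\ell_i^h=\ell_i+H_i/\sqrt N$, where $H_i(\theta)=\E_{\D_i}[h_i\bar\ell_i(\theta,\cdot)]$ defines an element $H\in\mathcal C$. By Theorem~\ref{thm:env}, the optimal value is
\begin{equation}\label{eq:ph}
p^h=p(c)+N^{-1/2}\min_SH_\star+o(N^{-1/2}).
\end{equation}
These alternatives are contiguous to $h=0$. Under them, $\W_N:=\G_N-H\Rightarrow\G$ by~\cite[Theorem~3.10.12]{vdvw}.

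\subsection{Attainability}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We treat any $h$ for which $H_\star$ is constant on $S$. This covers $h=0$, and it covers every $h$ under essential uniqueness. Neither $\eta$ nor $\kappa$ will depend on $h$.

\textbf{Choice of $\eta$.} Let
\[
Q_\eta(\lambda,\sigma)=\max_{\|b\|_\infty\le1/\eta}\E\,\phi_\eta(b+\sigma\circ Z,\lambda).
\]
This function is continuous. As $\eta\downarrow0$, it increases to
\[
\sup_b\ \Pr\big(b+\sigma\circ Z>0,\ \lambda^\top(b+\sigma\circ Z)<t\big)\ \ge\ Q(t,\lambda\circ\sigma).
\]
To see the inequality, take $b_i=y_i/\lambda_i$ when $\lambda_i\sigma_i>0$, let $b_i\to\infty$ when $\lambda_i=0$, and let $b_i\downarrow0$ otherwise. Write $\sigma(\theta)=(\sigma_i(\theta))_{i=1}^m$. The relatively open sets $\{\theta\in S:Q_\eta(\lambda^*,\sigma(\theta))>Q^*-\gamma/2\}$ increase to the compact set $S$. They therefore equal $S$ for all small $\eta$. Fix such an $\eta$.

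\textbf{Pilot.} By Theorem~\ref{thm:limit}, $\tilde\lambda\to\lambda^*$ and $\rho(\tilde\theta,S)\to0$. Sums and products of bounded Donsker classes are Donsker~\cite[Section~2.10]{vdvw}, so $\tilde\sigma-\sigma(\tilde\theta)\to0$ and $\sup|\hat\rho-\rho|\to0$. All these limits hold in probability, also under $h$ by contiguity.

\textbf{Final step.} This is a step of the form in Lemma~\ref{lem:step}, with $\mu_N=\tilde\lambda$ and
\[
G_0^N=\G_{N,0}+\kappa\hat\rho(\cdot,\tilde\theta),\qquad G_i^N=\G_{N,i}+b_i\quad(i\ge1).
\]
The perturbation is asymptotically tight in $\mathcal C$, because $b$ is bounded and $\{\rho(\cdot,\theta):\theta\in\bar\Theta\}$ is compact. Put $Y(\theta)=(b_i+\W_{N,i}(\theta))_{i=1}^m$. Since $H_\star(\hat\theta)\to\min_SH_\star$ in probability, part (iii) of the lemma and~\eqref{eq:ph} give
\[
\sqrt N\big(c-\ell^h(\hat\theta)\big)\ge Y(\hat\theta)+o_P(1),\qquad
\sqrt N\big(\ell_0^h(\hat\theta)-p^h\big)=\lambda^{*\top}Y(\hat\theta)+o_P(1).
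\]
If the learner fails while these remainders are at most $\varepsilon$ in absolute value, then $\phi_\eta(Y(\hat\theta),\lambda^*)\le\varepsilon/\eta$. Hence
\begin{equation}\label{eq:score}
\pi_N(h)\ge\E\,\phi_\eta(Y(\hat\theta),\lambda^*)-o(1).
\end{equation}

\textbf{Choice of $\kappa$.} Apply part (ii) of the lemma with $\theta_N'=\tilde\theta$. Since $H_\star$ is constant on $S$, it gives
\[
\kappa\,\rho(\hat\theta,\tilde\theta)\le2\sup|\W_{N,\star}|+o_P(1).
\]
The weak limit of $\W_N$ has bounded, uniformly continuous paths, and its law does not depend on $h$. The function $\phi_\eta(\cdot,\lambda^*)$ is bounded and Lipschitz. So, for all $\kappa$ above a threshold independent of $h$,
\begin{equation}\label{eq:swap}
\limsup_N\E\big|\phi_\eta(Y(\hat\theta),\lambda^*)-\phi_\eta(Y(\tilde\theta),\lambda^*)\big|\le\gamma/2 .
\end{equation}

\textbf{Gaussian approximation.} Condition on the pilot samples, which determine $\tilde\theta$ and $b$. They contribute at most $n/\sqrt N\to0$ to $\W_{N,i}(\tilde\theta)$. The rest is a normalized sum of independent, bounded, centered variables of variance $\sigma_i^2(\tilde\theta)+O(N^{-1/2})$. These sums are independent across $i$. For bounded summands and bounded Lipschitz test functions, the central limit theorem holds uniformly. With the pilot limits and the choice of $b$, this gives
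\begin{align*}
\E\,\phi_\eta(Y(\tilde\theta),\lambda^*)&=\E\,\phi_\eta\big(b+\sigma(\tilde\theta)\circ Z,\lambda^*\big)+o(1)\\
&=\E\,Q_\eta(\tilde\lambda,\tilde\sigma)+o(1)\ \ge\ Q^*-\gamma/2-o(1).
\end{align*}
Combining this with~\eqref{eq:score} and~\eqref{eq:swap} proves the claim.
\end{proof}

\subsection{Converse}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By essential uniqueness, $s_i=\lambda_i^*\sigma_i(\theta)$ does not depend on $\theta\in S$. Let $I$ be the support of $s$. If $I$ is empty, then $Q^*=1$ and there is nothing to prove. Otherwise, we show that a successful learner locates a Gaussian mean within a simplex, and conclude with the H\'ajek--Le Cam averaging argument~\cite{vdv}.

\textbf{Reduction to location.} For $i\in I$, let $g_i$ be the common centered loss on $S$, divided by $\sigma_i$. It is bounded, with mean zero and variance one. For $x\in\R^I$, take $h_i=x_ig_i$ if $i\in I$, and $h_i=0$ otherwise. Then $H_i=x_i\sigma_i$ on $S$ for $i\in I$, and $\min_SH_\star=\sum_Is_ix_i$. Define
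\[
T_i(\theta)=\sqrt N\lambda_i^*\big(c_i-\ell_i(\theta)\big),\qquad i\in I .
\]
This uses the unperturbed risks, so $T(\hat\theta)$ is a statistic whose definition does not involve $x$.

Fix $x$, and let $\theta_N$ be any sequence or subsequence of points that are successful under this alternative. By~\eqref{eq:ph}, Lemma~\ref{lem:local}(a) applies to it. Feasibility gives $T_i(\theta_N)\ge s_ix_i-o(1)$ for $i\in I$, and $\ell_j(\theta_N)\le c_j$ for $j\notin I$. The bound on $e(\theta_N)$ and near-optimality then give
\[
\sum_IT_i(\theta_N)\le\sqrt N\big(\ell_0(\theta_N)-p(c)\big)+o(1)\le t+\sum_Is_ix_i+o(1).
\]
Let $K_\varepsilon=\{y\in\R^I:y\ge-\varepsilon\one,\ \one^\top y\le t+\varepsilon\}$. We have shown that, for each $x$, each $\varepsilon>0$ and all large $N$,
\[
\pi_N(h)\le q_N(x):={\Pr}_x\big(T(\hat\theta)-s\circ x\in K_\varepsilon\big).
\]

\textbf{Averaging.} Let $\Delta_{N,i}$ be $N^{-1/2}$ times the sum of $g_i$ over the $i$-th sample. Under $x=0$, we have $\Delta_N\Rightarrow Z$. A Taylor expansion shows that the likelihood ratio of $x$ to $0$ differs from $\exp(x^\top\Delta_N-\|x\|^2/2)$ by $o_P(1)$. Both quantities are bounded in $L^2$, uniformly for $x$ in $U=[-R,R]^I$, so their difference tends to zero in $L^1$. Hence
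\[
\int_Uq_N(x)\,dx\le\E\,\Gamma(\Delta_N)+o(1),
\]
where
\[
\Gamma(\Delta)=\sup_{T\in\R^I}\int_U\mathbf 1\{T-s\circ x\in K_\varepsilon\}\,e^{x^\top\Delta-\|x\|^2/2}\,dx .
\]
The function $\Gamma$ is continuous and grows at most exponentially, and $\Delta_N$ is uniformly sub-Gaussian. Thus $\E\,\Gamma(\Delta_N)\to\E\,\Gamma(Z)$.

Put $Q^\varepsilon=\sup_y\Pr(y+s\circ Z\in K_\varepsilon)$. The standard normal density $\varphi$ satisfies $\varphi(\Delta)e^{x^\top\Delta-\|x\|^2/2}=\varphi(x-\Delta)$, so
\[
\E\,\Gamma(Z)\le\int\min\{Q^\varepsilon,\Pr(\Delta+Z\in U)\}\,d\Delta\le Q^\varepsilon|U|+\E\,|(U-Z)\setminus U| .
\]
The last term is $o(|U|)$ as $R\to\infty$. Fatou's lemma now gives $\inf_x\liminf_Nq_N(x)\le Q^\varepsilon$. Finally, $s\circ Z$ has a bounded density on $\R^I$, and $K_\varepsilon\setminus K_0$ has volume $O(\varepsilon)$. Therefore $Q^\varepsilon\to Q^*$ as $\varepsilon\downarrow0$.
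\end{proof}

\end{document}
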